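\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\be}{\mathbf e}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\title{Stable Identification of Latent Actions\\ Beyond Sufficiently Scattered Demonstrators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How diverse must demonstrators be, and how accurately must we observe them, before their unrecorded actions can be recovered? Schur (2026) showed that volume minimization identifies $k$ latent actions and their dynamics when the policies are sufficiently scattered and the observable laws are known exactly. We weaken the hypothesis and strengthen the conclusion. Sufficient scattering is replaced by a strictly weaker condition on the minors of the facet normals of the policy polytope. Under this condition, the recovery error is linear in the observation error, in the violation of the condition, and in the optimization error. For policies scattered with margin $\gamma$ and observation error $\eps$, the bound has order $k^2\eps/\sqrt\gamma$. This improves the square-root bound of Barbarino, Gillis and Saha (2025), and we show that it is optimal in $k$, $\eps$ and $\gamma$ simultaneously. We also prove that sufficient scattering does not permit recovery in polynomial time unless $\mathsf{NP}=\mathsf{RP}$, whereas strengthening its norm threshold by a factor $\sqrt2$ does.
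\end{abstract}

\section{Introduction}

Videos and screen recordings show what happened in an environment but rarely show which action caused it. \citet{schur} observed that knowing who produced each recording can make up for the missing labels. At a given state, every demonstrator produces a mixture of the same $k$ action effects. If the mixing weights are \emph{sufficiently scattered}, the smallest simplex containing these mixtures has the action effects as its vertices.

This guarantee is an exact statement under a demanding hypothesis. Consider a game in which half of the moves are risky and no player makes a risky move much more than half of the time. Such a population can fail to be sufficiently scattered, however varied it is in other respects. The hypothesis also fails if every player occasionally presses a random button, because it requires some action probabilities to be exactly zero. Even when it holds, the mixtures are known only approximately, and the smallest simplex still has to be computed.

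Our main result, Theorem~\ref{thm:main}, extends the guarantee to these situations. Describe the convex hull of the policies by linear inequalities, each normalized so that its coefficients sum to one. Sufficient scattering asks that the nontrivial inequalities have Euclidean norm below one. We ask only that their coefficient matrix have all minors below one in absolute value. In the game above, this lowers the required excess of risky play from order $1/\sqrt k$ to order $1/k$, and it gives the exact threshold. We then show that any factorization with nearly correct fit and nearly minimal volume is close to the truth, even if the condition holds only approximately. The statewise theorems of \citet{schur} follow by setting all errors to zero.

Two further results describe the limits of this guarantee. Under sufficient scattering, no estimator improves on our error bound by more than a constant factor for well-conditioned dynamics. Moreover, a sufficiently scattered population can hide the solution of a satisfiability problem in its latent actions, so recovery is intractable in general. A somewhat more diverse population admits an efficient algorithm.

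\section{Related Work}

We use the model and the embedded volume criterion of \citet{schur}, who also surveys learning from action-free data. The sufficiently scattered condition comes from nonnegative matrix factorization \citep{huang}, and its use for volume minimization is due to \citet{fu} and \citet{lin15}. \citet{abdolali24} study maximum-volume simplices in the polar of the data polytope. Our condition says that the true simplex is the unique maximizer of this kind, so the error-free case of our theorem is a short step from their viewpoint. Most of our work concerns near-maximizers. Other identifiability conditions are known for criteria other than volume \citep{abdolali21,dorrell}.

The closest quantitative result is Theorem~1 of \citet{bgs}. It bounds the error of volume minimization by the square root of the noise level, under sufficient scattering with a margin. We compare the bounds after Corollary~\ref{cor:ssc}. For topic models, \citet{chen} obtain a root-$n$ rate, up to a logarithm, for an integrated-likelihood estimator. They assume scattering conditions and multinomial sampling, and treat $k$ and the vocabulary size as constants. Our bound allows weaker diversity and arbitrary perturbations in a Hilbert space, and it has the optimal dependence on $k$ and the margin.

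Efficient algorithms are known under separability \citep{arora}, subset-separability \citep{gezou}, or uniformly distributed mixing weights \citep{anderson}. Under sufficient scattering, \citet{lin18} recover the factors from the largest inscribed ellipsoid after enumerating all facets, which may take exponential time. Our algorithm keeps their ellipsoid step and replaces enumeration by sampling. \emph{Checking} sufficient scattering is NP-hard \citep{huang,gillisluce}, by the hardness of maximizing a norm over a polytope \citep{freund}. That does not settle the complexity of \emph{recovery} when the condition is promised, which to our knowledge was open; see \citet[Chapter~4]{gillis} for background. Our reduction combines the familiar device of cutting corners off a cube with a Hadamard code.

\section{Problem Setting}

There are $m$ demonstrators and $k\ge2$ latent actions. At an observation $o\in\mathcal O$, demonstrator $e$ draws an unrecorded action $a$ from $\pi_e^*(\cdot\mid o)$. The next observation has law $p^*(\cdot\mid o,a)$, whoever chose the action. Hence
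\[
p^*(\cdot\mid o,e)=\sum_{a=1}^k\pi_e^*(a\mid o)\,p^*(\cdot\mid o,a).
\]

\paragraph{Observable and latent objects.}
Let $\Phi$ be an injective linear map from finite signed measures on $\mathcal O$ to a real Hilbert space $\mathcal H$. For finite $\mathcal O$ we take the identity on $\R^{|\mathcal O|}$. Fix $o$. Let $T^*:\R^k\to\mathcal H$ have columns $\Phi(p^*(\cdot\mid o,a))$, and let $\Pi^*\in\R^{k\times m}$ have columns $\pi_e^*$. The observable objects are the vectors $T^*\pi_e^*$. We write $G(T)=T^\top T$ for the Gram matrix and $\|\cdot\|$ for Hilbert and operator norms. The probability simplex in $\R^k$ is $\Delta$, with vertices $\be_1,\dots,\be_k$ and center $c=\one/k$. Convex and conic hulls of a matrix are those of its columns.

\paragraph{Goal.}
A \emph{candidate} is a linear map $T:\R^k\to\mathcal H$ together with a column-stochastic matrix $\Pi\in\R^{k\times m}$ with columns $\pi_e$. We want to show that a candidate which fits the observables and has small $\det G(T)$ is close to $(T^*,\Pi^*)$ after relabeling. We keep the rank condition of \citet{schur}.

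\begin{assumption}[Independent action effects]\label{ass:rank}
The smallest singular value $\sigma$ of $T^*$ is positive. We denote the largest by $L$.
\end{assumption}

\section{Theoretical Guarantees}

We first introduce the weaker diversity condition and prove stable recovery at one state. We then show that the bound is optimal, align the labels across states, and turn to computation. All proofs are in Appendix~\ref{app}.

\subsection{A weaker diversity condition}

Let $K^*=\{y:y^\top\Pi\ge0\}$ be the dual of $\cone(\Pi)$. In dual form, $\Pi$ is \emph{sufficiently scattered} if every $y\in K^*$ satisfies $\|y\|\le\one^\top y$, with equality only for nonnegative multiples of the $\be_a$. For a compact, possibly empty, set $V\subset\{v\in\R^k:\one^\top v=1\}$, put
\[
\Delta_V=\{x\in\Delta: v^\top x\ge0\text{ for all }v\in V\},
\qquad
Q_V=\conv(V\cup\{\be_1,\dots,\be_k\}).
\]
Each $v\in V$ marks a part of the simplex that the demonstrators need not reach. Note that $c\in\Delta_V$.

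\begin{definition}[Minor-diverse policies]\label{def:minor}
The set $V$ has \emph{gap} $\gamma\in(0,1]$ if every square submatrix of every matrix with rows in $V$ has determinant at most $1-\gamma$ in absolute value. A policy matrix $\Pi$ is \emph{minor-diverse} if $\conv(\Pi)\supseteq\Delta_V$ for some $V$ with positive gap. It is \emph{$\gamma$-scattered} if $\conv(\Pi)\supseteq\Delta_{V_\gamma}$, where
\[
V_\gamma=\{v:\one^\top v=1,\ \|v\|\le1-\gamma\}.
\]
\end{definition}

Being $\gamma$-scattered is the dual form of the $p$-SSC of \citet{bgs}, with $p^2=k-(1-\gamma)^{-2}$. In primal form, that condition reads $\conv(\Pi)\supseteq\{x\in\Delta:\|x\|\le1/p\}$.

Two more constants of $V$ enter our bounds. Let $D=\max_{y\in Q_V}\|y\|$, and let $\beta$ be the largest number such that
\begin{equation}\label{eq:beta}
1-y_a\ge\beta\,\|y-\be_a\|\qquad\text{for all }y\in Q_V,\ a\in[k].
\end{equation}
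These require no further assumption. By convexity, it suffices to check \eqref{eq:beta} on $V$ and the basis vectors. A gap $\gamma$ bounds the entries of each $v\in V$ by $1-\gamma$ in absolute value, so $1\le D\le\sqrt k$ and $\gamma/(2D)\le\beta\le1/\sqrt2$.

\begin{proposition}[Minor diversity is strictly weaker]\label{prop:weaker}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item A policy matrix is sufficiently scattered if and only if it is $\gamma$-scattered for some $\gamma>0$. The set $V_\gamma$ has gap $\gamma$, with $D=1$ and $\beta\ge\sqrt{\gamma/2}$.
\item Let $k\ge4$ be even, let $0<h<1/2$, and suppose
$\conv(\Pi^*)=\{x\in\Delta: x_1+\dots+x_{k/2}\le\frac12+h\}$.
If $h>\frac1{2(k-1)}$, then $\Pi^*$ is minor-diverse. If $h<\frac1{2\sqrt{k-1}}$, it is not sufficiently scattered. If $h<\frac1{2(k-1)}$, $\mathcal O$ is finite, and $T^*$ has rank $k$ and positive entries, then some exact stochastic factorization has smaller volume than the true one.
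\end{enumerate}
\end{proposition}

Part (ii) is the game from the introduction. In that family, minor diversity locates the threshold for volume minimization exactly, while sufficient scattering misses it by a factor $\sqrt{k-1}$.

\subsection{Stable statewise identifiability}

\begin{assumption}[Approximate minor diversity]\label{ass:div}
There are a set $V$ with gap $\gamma>0$ and a number $\alpha\ge0$ such that every point of $\Delta_V$ lies within distance $\alpha$ of $\conv(\Pi^*)$.
\end{assumption}

The tolerance $\alpha$ admits policies with full support. For example, if minor-diverse demonstrators deviate arbitrarily with probability $\lambda$, the assumption holds with $\alpha=\sqrt2\lambda$.

\begin{theorem}[Stable statewise identifiability]\label{thm:main}
Let Assumptions~\ref{ass:rank} and~\ref{ass:div} hold. Let $(T,\Pi)$ be a candidate such that, for some $\eps,\nu\ge0$,
\begin{equation}\label{eq:candidate}
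\max_e\|T\pi_e-T^*\pi_e^*\|\le\eps,
\qquad
\det G(T)\le\exp(2\nu)\det G(T^*).
\end{equation}
Put $\zeta=\nu+8Dk^2(\alpha+\eps/\sigma)$. If $\zeta\le\min\{\gamma,\beta\}/16$, then there is a permutation matrix $\Sigma$ with
\begin{equation}\label{eq:main}
\|T\Sigma-T^*\|\le\frac{18L\zeta}{\beta},
\qquad
\max_e\|\Sigma^\top\pi_e-\pi_e^*\|\le\frac{10\zeta}{\beta}.
\end{equation}
\end{theorem}

Take $\alpha=\eps=\nu=0$. Then every exact factorization whose volume is at most the true volume is a relabeling of the truth. Since $\Phi$ is injective, the transition measures themselves are recovered. This gives Theorems~4.1 and~4.2 of \citet{schur} under a strictly weaker hypothesis, and without assuming that a minimizer exists. Under the original hypothesis, Proposition~\ref{prop:weaker}(i) supplies the constants.

\begin{corollary}[Sufficiently scattered policies]\label{cor:ssc}
Let Assumption~\ref{ass:rank} hold and let $\Pi^*$ be $\gamma$-scattered. If \eqref{eq:candidate} holds with $\nu=0$ and $\eps\le\gamma\sigma/(256k^2)$, then
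\[
\min_\Sigma\|T\Sigma-T^*\|\le204\,\frac L\sigma\,\frac{k^2\eps}{\sqrt\gamma}.
\]
\end{corollary}

The estimator of \citet{bgs} minimizes $\det G(T)$ subject to fitting the data within the noise level. It therefore satisfies \eqref{eq:candidate} with $\nu=0$ and $\eps$ twice that level. For $\gamma\le1/4$, their Theorem~1 and our corollary compare as follows, up to absolute constants.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
 & admissible $\eps/\sigma$ & error divided by $L$\\\hline
\citet{bgs} & $\gamma^2k^{-11/2}$ & $k^{9/4}\gamma^{-1/2}(\eps/\sigma)^{1/2}$\\
Corollary~\ref{cor:ssc} & $\gamma k^{-2}$ & $k^{2}\gamma^{-1/2}(\eps/\sigma)$
\end{tabular}
\end{center}
Our bound is also in operator norm, whereas theirs is columnwise. Their Theorem~2 treats nearly separable policies, $p=1+O(1/k)$. It has a smaller power of $k$, together with an additive term of order $k(p-1)$ that does not vanish with the noise.

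\subsection{Optimality of the error bound}

\begin{theorem}[Matching lower bound]\label{thm:lower}
Let $k\ge3$, $0<\gamma\le1/16$ and $0<\eps\le\gamma/k^2$. There are two models $(T,\Pi)$ and $(T',\Pi')$ on $\mathcal O=[k]$, with the same finite set of demonstrators, such that:
\begin{enumerate}[label=(\roman*)]
\item $\Pi$ and $\Pi'$ are $\gamma$-scattered, and $T$ and $T'$ are column-stochastic with singular values in $[1/3,2]$;
\item $\max_e\|T\pi_e-T'\pi_e'\|\le\eps$;
\item some column of $T'$ is at distance at least $k^2\eps/(120\sqrt\gamma)$ from every column of $T$.
\end{enumerate}
\end{theorem}

The same $\eps$-accurate data can arise from both models. Every estimator therefore errs by at least $k^2\eps/(240\sqrt\gamma)$ on one of them, even if it knows $\gamma$. The construction moves one vertex of the simplex outward and draws the other vertices together. This tilts the facets about their centroids, so it is hard to detect when the demonstrators touch each facet only near the axis of the tilt.

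\subsection{From statewise to global identifiability}

\citet{schur} aligns labels across states by continuity. Noisy estimates need not depend continuously on $o$, so we adapt that argument to a weaker property. Call a family $(T_o)_{o\in\mathcal O}$ \emph{coherent} if every $o$ has a neighborhood $U$ such that, for all $o'\in U$ and all $a$, the unique column of $T_o$ nearest to $T_{o'}\be_a$ is the $a$th. A continuous family with distinct columns is coherent.

\begin{corollary}[Stable global identifiability]\label{cor:global}
Let $\mathcal O$ be a connected metric space and let $o\mapsto T_o^*$ be continuous. Suppose that at each $o$ a candidate $(T_o,\Pi_o)$ satisfies the hypotheses of Theorem~\ref{thm:main} and that $18L\zeta/\beta\le\sigma/4$. All constants may depend on $o$. Then the candidates can be relabeled to form a coherent family. For every coherent labeling, \eqref{eq:main} holds at all states with the same $\Sigma$.
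\end{corollary}

Knowing the labels at one state then determines them everywhere. The case $\zeta=0$ contains Corollary~4.1 of \citet{schur}.

\subsection{The computational cost of identification}

\begin{theorem}[Complexity of recovery]\label{thm:comp}
Let $\mathcal O$ be finite and $k\ge3$. The input is a rational matrix $P^*=T^*\Pi^*$, where $T^*$ has rank $k$.
\begin{enumerate}[label=(\roman*)]
\item Suppose a randomized polynomial-time algorithm finds some column of $T^*$ to within total variation distance $1/(2k)$, with probability at least $2/3$, whenever $\Pi^*$ is $\frac1{2k}$-scattered. Then $\mathsf{NP}=\mathsf{RP}$.
\item There is a randomized polynomial-time algorithm that returns $T^*$ and $\Pi^*$ exactly up to relabeling, with probability at least $2/3$, whenever
\begin{equation}\label{eq:easy}
\conv(\Pi^*)\supseteq\Big\{x\in\Delta:\|x\|^2\le\frac2{k-1}\Big\}.
\end{equation}
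\end{enumerate}
\end{theorem}

Sufficient scattering is \eqref{eq:easy} with the numerator $2$ replaced by some number greater than $1$. Thus a factor $\sqrt2$ in the norm threshold separates the hard case from a tractable one. Condition \eqref{eq:easy} is still far from requiring deterministic demonstrators, since no policy in the set on its right-hand side gives any action probability above $\sqrt{2/(k-1)}$.

\section{Estimation}

Theorem~\ref{thm:main} turns any estimate of the observable laws into an estimate of the latent model. Given $\hat p_1,\dots,\hat p_m$ and a tolerance $\eps_n$, consider
\begin{equation}\label{eq:est}
\min_{T,\Pi}\ \det G(T)\qquad\text{subject to}\qquad\max_e\|T\pi_e-\Phi(\hat p_e)\|\le\eps_n.
\end{equation}
The minimum may be restricted to any class of candidates that contains the truth. If the truth is feasible, then every feasible point within a factor $\exp(2\nu)$ of the infimum satisfies \eqref{eq:candidate} with $\eps=2\eps_n$.

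\paragraph{Finite samples.}
Let $\Phi$ be the mean embedding of a kernel bounded by one, and let $\hat p_e$ be the empirical law of $n$ independent transitions of demonstrator $e$ from $o$. The error $\|\Phi(\hat p_e)-T^*\pi_e^*\|$ has mean at most $n^{-1/2}$, and replacing one sample changes it by at most $2/n$. By McDiarmid's inequality and a union bound, the truth is feasible with probability at least $1-\rho$ when
\[
\eps_n=\frac{1+\sqrt{2\log(m/\rho)}}{\sqrt n}.
\]
On this event, for $\gamma$-scattered policies and $\eps_n\le\gamma\sigma/(512k^2)$, every minimizer of \eqref{eq:est} has error at most $408(L/\sigma)k^2\eps_n/\sqrt\gamma$. When states are not revisited, a regression estimate of the conditional embeddings can be used instead, with its own error bound as $\eps_n$.

\section{Conclusion}

Volume minimization identifies latent actions under less diversity than sufficient scattering requires, and its error grows linearly as the data or the assumptions degrade. For sufficiently scattered policies, the resulting bound is optimal against worst-case perturbations, but efficient recovery requires more. Three questions remain. We have shown that minor diversity is sharp in one family, but have not characterized all policy sets on which volume minimization succeeds. Our lower bound concerns worst-case errors, and independent sampling may allow a better power of $k$. Finally, we do not know how far the numerator $2$ in \eqref{eq:easy} can be lowered.

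\appendix
\section{Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:weaker}}

\begin{lemma}[Duality]\label{lem:dual}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $y^\top x\ge0$ for all $x\in\Delta_V$, then $y\in sQ_V$ with $s=\one^\top y\ge0$. In particular, $\|y\|\le D\,\one^\top y$.
\item Every linear map $F$ from $\R^k$ to a Hilbert space satisfies $\|F\|\le Dk\max_{x\in\Delta_V}\|Fx\|$.
\item Suppose $Q(\Pi)=\{y:\one^\top y=1,\ y^\top\Pi\ge0\}$ is bounded, and let $W$ be the set of its vertices other than basis vectors. Then $\conv(\Pi)=\Delta_W$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The convex cone generated by $Q_V$ is closed, because $Q_V$ is compact and lies in $\{\one^\top y=1\}$. Its dual is the cone generated by $\Delta_V$. Apply the bipolar theorem.

(b) Let $M$ be the maximum, and let $f=F^\top u$ for a unit vector $u$. Both $M\one+f$ and $M\one-f$ are nonnegative on $\Delta_V$. By (a), $2\|f\|\le\|M\one+f\|+\|M\one-f\|\le2DkM$.

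(c) If $y\in K^*$ and $\one^\top y=0$, then $c+ty\in Q(\Pi)$ for all $t\ge0$, so $y=0$. If $y\in K^*$ had $\one^\top y<0$, applying this to $y-(\one^\top y)c\in K^*$ would make $y$ a negative multiple of $c$, which is not in $K^*$. Hence $Q(\Pi)$ generates $K^*$. By the bipolar theorem, $x\in\Delta$ lies in $\conv(\Pi)$ exactly when $y^\top x\ge0$ at every vertex $y$ of $Q(\Pi)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weaker}]
(i) If $\Pi$ is sufficiently scattered, then $Q(\Pi)$ lies in the unit ball and meets the sphere only at basis vectors. Its finitely many other vertices lie in some $V_\gamma$, so Lemma~\ref{lem:dual}(c) gives $\conv(\Pi)\supseteq\Delta_{V_\gamma}$. Conversely, if $\Pi$ is $\gamma$-scattered, then $K^*$ lies in the cone generated by $Q_{V_\gamma}$. By strict convexity, $Q_{V_\gamma}$ lies in the unit ball and meets the sphere only at basis vectors. This proves sufficient scattering, and also $D=1$.

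Hadamard's inequality shows that $V_\gamma$ has gap $\gamma$. For $v\in V_\gamma$,
\[
2(1-v_a)=\|v-\be_a\|^2+1-\|v\|^2\ge\|v-\be_a\|^2+\gamma\ge2\sqrt\gamma\,\|v-\be_a\|.
\]
Thus $\beta\ge\min\{\sqrt\gamma,1/\sqrt2\}\ge\sqrt{\gamma/2}$.

(ii) The hull is $\Delta_{\{v\}}$, where $v_a=(h-\frac12)/(hk)$ for $a\le k/2$ and $v_a=(h+\frac12)/(hk)$ otherwise. For a singleton, all minors of order at least two vanish. So $\{v\}$ has positive gap exactly when $h+\frac12<hk$. Also $v\in K^*$, and $\|v\|^2=(h^2+\frac14)/(h^2k)$ exceeds one when $h<1/(2\sqrt{k-1})$.

The last claim is an instance of the facet-centroid condition of \citet{klee}, and we verify it directly. If $h<1/(2(k-1))$, then $v_k>1$. Put $A=I-t\diag(v)+t\,\be_kv^\top$. For small $t>0$ we have $\one^\top A=\one^\top$, $A\Pi^*\ge0$ and $T^*A^{-1}\ge0$. Moreover,
\[
\det A=\prod_{a<k}(1-tv_a)=1+t(v_k-1)+O(t^2)>1.
\]
Thus $(T^*A^{-1},A\Pi^*)$ is a stochastic factorization of smaller volume.
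\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The key step shows that a nearly maximal determinant forces a nearly maximal trace, with no loss depending on $\gamma$.

\begin{lemma}[Nearly maximal determinants]\label{lem:det}
Let $V$ have gap $\gamma$. Let $Y\in\R^{k\times k}$ have rows in $Q_V$, and suppose $|\det Y|\ge1-\zeta$ with $0\le\zeta\le\gamma/8$. Then, after a permutation of the rows, $k-\tr Y\le2\zeta$.
\end{lemma}

\begin{proof}
Each row of $Y$ is a finite convex combination of points of $V\cup\{\be_1,\dots,\be_k\}$. Choose a random matrix $X$ with independent rows in this set and $\mathbb EX=Y$. By multilinearity, $\mathbb E\det X=\det Y$.

If $X$ is not a permutation matrix, then $|\det X|\le1-\gamma$. Indeed, either a basis vector is repeated, or expansion along the basis rows leaves a minor of rows from $V$. Hence the probability $u$ that $X$ is not a permutation matrix satisfies $1-\zeta\le1-\gamma u$, and so $u\le1/8$.

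Next we show that one permutation dominates. Write $p_\Sigma=\Pr(X=\Sigma)$. Let $X'$ be an independent copy of $X$, and form $X''$ by taking each row from $X$ or $X'$ according to independent fair coins. Then $X''$ has the law of $X$. Suppose $X$ and $X'$ are distinct permutation matrices, and fix a row where they differ. Whatever the other coins show, at most one choice for that row makes $X''$ a permutation matrix. Therefore
\[
u\ge\tfrac12\Big((1-u)^2-\sum_\Sigma p_\Sigma^2\Big),
\qquad\text{so}\qquad
\max_\Sigma p_\Sigma\ge\sum_\Sigma p_\Sigma^2\ge1-4u\ge\tfrac12.
\]
Permute the rows so that $\Pr(X=I)\ge1/2$. Since $|\det X|\le1$, we get $\det Y\ge0$, and hence $\det Y\ge1-\zeta$.

Let $E_i$ be the event that $X$ differs from $I$ in row $i$ and nowhere else. These events are disjoint, and $\det X=X_{ii}$ on $E_i$. Since $1-\det X\ge0$, independence gives
\[
\zeta\ge\mathbb E[1-\det X]
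\ge\sum_i\mathbb E[(1-X_{ii})\,1_{E_i}]
=\sum_i(1-Y_{ii})\prod_{j\ne i}\Pr(\text{row $j$ of $X$ is }\be_j)
\ge\tfrac12(k-\tr Y).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\delta=\alpha+\eps/\sigma$, $\eta=Dk\delta$ and $\tau=2\zeta/\beta$. Then
\[
\zeta=\nu+8k\eta,\qquad\eta\le\tfrac1{128k},\qquad\tau\le\tfrac18,\qquad\zeta\le\tfrac{\tau}{2\sqrt2}\le\tfrac38\tau.
\]

\emph{Step 1: reduction to a square matrix.}
Write $T=T^*S+N$, where $S\in\R^{k\times k}$ and the range of $N$ is orthogonal to that of $T^*$. Then $G(T)=S^\top G(T^*)S+G(N)$. Hence $\det G(T)\ge(\det S)^2\det G(T^*)$, and $|\det S|\le\exp(\nu)$.

For $x\in\Delta_V$, choose a probability vector $\lambda$ with $\|x-\Pi^*\lambda\|\le\alpha$, and set $z(x)=\Pi\lambda\in\Delta$. By \eqref{eq:candidate} and orthogonality, $\|T^*(Sz(x)-\Pi^*\lambda)\|^2+\|Nz(x)\|^2\le\eps^2$. Thus
\begin{equation}\label{eq:xi}
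Sz(x)=x+\xi(x),\qquad\|\xi(x)\|\le\delta,\qquad\|Nz(x)\|\le\eps.
\end{equation}
We apply Lemma~\ref{lem:dual}(b) three times. First, if $f^\top S=0$, then $|f^\top x|\le\delta\|f\|$ on $\Delta_V$, so $\|f\|\le\eta\|f\|$ and $f=0$. Hence $A=S^{-1}$ exists, and $z(x)=A(x+\xi(x))$.

Second, let $w=A^\top\one$. From $\one^\top z(x)=1$ we get $|(w-\one)^\top x|\le\delta\|w\|$ on $\Delta_V$, so $\|w-\one\|\le\eta\|w\|$. It follows that
\begin{equation}\label{eq:w}
\|w\|\le2\sqrt k,\qquad\|w-\one\|\le2\eta\sqrt k,\qquad\delta\|w\|\le2\eta,\qquad
\tfrac12\le w^\top x\le\tfrac32\quad(x\in\Delta_V).
\end{equation}

Third, $\|NAx\|\le\eps+\delta\|NA\|$ on $\Delta_V$. Thus $\|NA\|\le Dk\eps+\eta\|NA\|$, and $\|NA\|\le2\eta\sigma$.

\emph{Step 2: restoring nonnegativity.}
Let $r_i$ be the rows of $A$, and let $n$ be the vector with entries $n_i=\|r_i\|$. By \eqref{eq:xi}, $r_i^\top x\ge-\delta n_i$ on $\Delta_V$. By \eqref{eq:w}, the rows of
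\[
A'=A+2\delta\,nw^\top=(I+2\delta\,n\one^\top)A
\]
are therefore nonnegative on $\Delta_V$. Also $|\det A'|=(1+2\delta\one^\top n)|\det A|\ge\exp(-\nu)$. Lemma~\ref{lem:dual}(a) gives $A'=\diag(s)Y$, where $s=A'\one$ has positive entries and the rows $y_i$ of $Y$ lie in $Q_V$.

We have $n_i\le Ds_i+2\delta\|w\|n_i$, so $n_i\le2Ds_i$. Evaluating row $i$ of $A'$ at $c\in\Delta_V$ gives
\[
s_i=k\,(r_i^\top c+2\delta n_iw^\top c)\le k\,(z_i(c)+4\delta n_i)\le kz_i(c)+8\eta s_i.
\]
Summing yields $\one^\top s\le k/(1-8\eta)\le2k$, and consequently $2\delta\one^\top n\le8\eta$. By the arithmetic--geometric mean inequality,
\[
|\det Y|=\frac{|\det A'|}{\prod_is_i}\ge\exp(-\nu)(1-8\eta)^k\ge1-\zeta.
\]

\emph{Step 3: directions of the rows.}
Relabeling the candidate permutes the rows of $A$, $A'$ and $Y$. By Lemma~\ref{lem:det} and \eqref{eq:beta}, we may relabel so that
\begin{equation}\label{eq:rows}
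\|Y-I\|\le\sum_i\|y_i-\be_i\|\le\frac{k-\tr Y}{\beta}\le\tau.
\end{equation}

\emph{Step 4: scales of the rows.}
We have $Y^\top s=A'^\top\one=(1+2\delta\one^\top n)w$. By \eqref{eq:w}, $\|w\|_\infty\le2$ and
\[
\|Y^\top s-\one\|_\infty\le2\eta\sqrt k+16\eta\le10k\eta\le\tfrac54\zeta\le\tfrac12\tau.
\]
By \eqref{eq:rows}, $\|Y^\top s-s\|_\infty\le\tau\|s\|_\infty$. Hence $\|s-\one\|_\infty\le\tau/2+\tau(1+\|s-\one\|_\infty)$, which gives $\|s-\one\|_\infty\le2\tau$. Therefore
\[
\|A'-I\|\le2\tau+(1+2\tau)\tau\le\tfrac{13}4\tau,
\qquad
\|A'-A\|=2\delta\|n\|\|w\|\le16\eta\sqrt k\le2\zeta\le\tfrac34\tau.
\]
So $\|A-I\|\le4\tau\le1/2$, whence $\|S\|\le2$ and $\|S-I\|\le8\tau$. We conclude that
\[
\|T-T^*\|\le L\|S-I\|+\|NA\|\|S\|\le8L\tau+4\eta\sigma\le9L\tau.
\]
Finally, \eqref{eq:candidate} gives $\|S\pi_e-\pi_e^*\|\le\delta$, so $\|\pi_e-\pi_e^*\|\le\|A-I\|+\delta\|A\|\le5\tau$. These are the bounds \eqref{eq:main}.
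\end{proof}

For Corollary~\ref{cor:ssc}, take $V=V_\gamma$ and $\alpha=0$. Then $\min\{\gamma,\beta\}\ge\gamma/2$ and $\zeta=8k^2\eps/\sigma\le\gamma/32$, so the theorem applies. The constant is $18\cdot8\cdot\sqrt2<204$.

\subsection{Proof of Theorem~\ref{thm:lower}}

Put $d=k-1$, $b=\sqrt\gamma$ and $t=k\eps/(20b)$. Then $t\le b/(20k)\le1/(80k)$.

\emph{A scattered polytope.}
For $j\ge2$ let $g_j=\be_1-(\one-\be_j)/d$. This vector is orthogonal to $\one$ and to $\be_j$, and has norm less than one. Let $W$ consist of the vectors
\[
\frac{\be_j\pm bg_j+3\gamma c}{1+3\gamma}\quad(j\ge2),
\qquad
\frac47\Big(\be_i+\be_j-\frac c4\Big)\quad(i\ne j).
\]
Each has coordinate sum one. In the first family, the numerator has squared norm at most
\[
1+\gamma+\frac{6\gamma+9\gamma^2}k\le1+3\gamma+3\gamma^2\le1+4\gamma-6\gamma^2\le(1-\gamma)^2(1+3\gamma)^2.
\]
Vectors of the second family have norm at most $4\sqrt2/7<15/16$. Hence $W\subseteq V_\gamma$, and the polytope $\Delta_W$ contains $\Delta_{V_\gamma}$. Since $g_j^\top x=x_1-(1-x_j)/d$ on $\Delta$, every $x\in\Delta_W$ satisfies
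\begin{equation}\label{eq:slab}
\Big|x_1-\frac1d\Big|\le\frac{2x_j}b+\frac{3b}k\quad(j\ge2),
\qquad
x_i+x_j\ge\frac1{4k}\quad(i\ne j).
\end{equation}

\emph{A deformation.}
For $s\in\{t,-t\}$, define a linear map $S_s$ by its values on $\{\one^\top x=1\}$:
\[
(S_sx)_1=\exp((d-1)s)\,x_1,
\qquad
(S_sx)_j=\exp(-s)\Big(x_j+\frac{\exp(s)-1-(\exp(ds)-1)x_1}d\Big)\quad(j\ge2).
\]
It preserves the coordinate sum, rescales $x_1$ by $\exp((d-1)s)$, and rescales each difference $x_i-x_j$ with $i,j\ge2$ by $\exp(-s)$. Thus $S_{-t}=S_t^{-1}$. In absolute value, the $(1,1)$ entry of $S_s-I$ is at most $2kt$ and every other entry is at most $2t$. Hence $\|S_s-I\|\le3kt<1/20$.

Let $x\in\Delta_W$ and $j\ge2$. Write $x_1=1/d+(x_1-1/d)$ and use $\exp(s)-1\ge s$, $\exp(ds)-1\le ds+d^2s^2$ and $|\exp(ds)-1|\le2dt$. With \eqref{eq:slab}, this gives
\[
\exp(s)(S_sx)_j\ge x_j-t^2-2t\Big(\frac{2x_j}b+\frac{3b}k\Big)\ge\frac{x_j}2-\frac{7tb}k.
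\]
The right-hand side is nonnegative if $x_j\ge1/(8k)$, and by \eqref{eq:slab} at most one coordinate of $x$ is smaller than that. Also $(S_sx)_1\ge0$. So $S_sx$ has at most one negative coordinate, and that coordinate is at least $-8tb/k$. Setting it to zero and renormalizing gives a point $q_s(x)\in\Delta$ with $\|q_s(x)-S_sx\|_1\le16tb/k$.

\emph{The two models.}
Let $T=\frac12(I+\one\one^\top/k)$ and $T'=TS_t=\frac12(S_t+\one\one^\top/k)$. Both are column-stochastic, since the entries of $S_t$ are at least $-2t\ge-1/k$. The singular values of $T$ are $1/2$ and $1$, so those of $T'$ lie in $[1/3,2]$. For each vertex $x$ of $\Delta_W$, introduce two demonstrators, with
\[
(\pi_e,\pi_e')=(x,q_{-t}(x))\qquad\text{and}\qquad(\pi_e,\pi_e')=(q_t(x),x)
\]
respectively. Both policy hulls contain $\Delta_W$, which proves (i). In both cases $\|\pi_e-S_t\pi_e'\|\le\frac{21}{20}\cdot16tb/k\le\eps$, which proves (ii). For every $a$, the first coordinate of $S_t\be_1-\be_a$ is at least $\exp((k-2)t)-1\ge kt/3$. Therefore $\|T'\be_1-T\be_a\|\ge kt/6=k^2\eps/(120b)$, which proves (iii).\qed

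\subsection{Proof of Corollary~\ref{cor:global}}

Let $s(o)$ be the least distance between two columns of $T_o^*$. Since $s(o)\ge\sqrt2\,\sigma$, Theorem~\ref{thm:main} matches the columns of $T_o$ to those of $T_o^*$ within distance $s(o)/5$. This matching $\Sigma_o$ is unique.

Fix $o$ and write $s=s(o)$. For $o'$ near $o$, each true column moves by at most $s/20$, so $s(o')\le1.1s$. The estimated column matched to action $a$ at $o'$ is then within $0.27s$ of $T_o^*\be_a$. Its distance to the estimated column matched to $a'$ at $o$ is at most $0.47s$ if $a'=a$, and at least $0.53s$ otherwise. Hence a labeling is coherent if and only if $o\mapsto\Sigma_o$ is locally constant. On a connected space this means that it is constant. The labeling with $\Sigma_o=I$ for all $o$ shows that coherent labelings exist.\qed

\subsection{Proof of Theorem~\ref{thm:comp}}

Throughout, $d=k-1$.

\begin{proof}[Proof of (i)]
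We use the theorem of \citet{vv}, combined with the standard parsimonious reduction to 3-CNF: if a randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable 3-CNF formula, then $\mathsf{NP}=\mathsf{RP}$. Take such a formula. Choose the least $k=2^\ell\ge4$ for which $k-1-\ell$ is at least the number of variables. Add variables fixed by unit clauses until there are exactly $k-1-\ell$.

\emph{Turning one solution into $k$ orthogonal solutions.}
Index the coordinates of $\R^d$ by the nonzero vectors $i\in\mathbb F_2^\ell$. If $i$ has Hamming weight at least two, let $i'$ be the unit vector at its first nonzero position, and put
\[
u_i(z)=z_i\,z_{i'}\,z_{i+i'},\qquad z\in\{\pm1\}^d.
\]
Identify these $k-1-\ell$ signs with the variables of the formula. By induction on the weight, any choice of $u(z)$ and of the $\ell$ coordinates of weight one determines exactly one $z$. So exactly $k$ sign vectors encode the satisfying assignment. If $z^*$ is one of them, they are
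\[
z^{(a)}_i=(-1)^{a\cdot i}z_i^*,\qquad a\in\mathbb F_2^\ell,
\]
because multiplication by a character leaves every $u_i$ unchanged. Let $Z$ be the $k\times k$ matrix with rows $(1,z^{(a)})$. Orthogonality of characters gives $ZZ^\top=Z^\top Z=kI$. In particular, $\sum_az^{(a)}=0$.

\emph{A polytope.}
Each clause depends on a set $J$ of between three and nine coordinates of $z$. For each pattern $s\in\{\pm1\}^J$ that falsifies it, impose
\begin{equation}\label{eq:cut}
\sum_{i\in J}(1-s_iz_i)\ge1.
\end{equation}
Let $R$ be the set of $z\in[-1,1]^d$ satisfying all these inequalities. The sign vectors in $R$ are exactly the $z^{(a)}$.

Suppose $z\in R$ is at $\ell_1$ distance less than one from a sign vector $\bar z$. The left-hand side of \eqref{eq:cut} is an even integer at $\bar z$, and it differs from its value at $z$ by less than one. It is therefore at least two at $\bar z$ and greater than one at $z$. No clause inequality is tight at $z$, so $z$ can be a vertex of $R$ only if $z=\bar z$. Every vertex of $R$ other than the $z^{(a)}$ thus satisfies $\sum_i(1-|z_i|)\ge1$, and hence $\|z\|^2\le d-1$.

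\emph{The instance.}
Write the inequalities defining $R$ as $1+x_e^\top z\ge0$ for $e\in[m]$. Each $x_e$ is either a signed unit vector or $-s/(|J|-1)$ padded with zeros, so $x_e\in[-1,1]^d$. Let $\mathcal O$ consist of the $2d$ pairs $(i,\pm)$. For $x\in[-1,1]^d$, let $p(x)$ give mass $(1\pm x_i)/(2d)$ to $(i,\pm)$. The input $P^*$ has columns $p(x_e)$, and it is computable from the formula in polynomial time.

Let $T^*$ have columns $p(z^{(a)})$, and put $\pi_e^*=Z(1,x_e)^\top/k$. The entries $(1+x_e^\top z^{(a)})/k$ of $\pi_e^*$ are nonnegative and sum to one. The vector $p(x)$ is an injective linear function of $(1,x)$, and $Z^\top\pi_e^*=(1,x_e)^\top$. Hence $P^*=T^*\Pi^*$, and $T^*$ has rank $k$.

The map $z\mapsto y=Z(1,z)^\top/k$ is an affine bijection onto $\{\one^\top y=1\}$, with
\[
y^\top\pi_e^*=\frac{1+x_e^\top z}k,\qquad\|y\|^2=\frac{1+\|z\|^2}k.
\]
It maps $R$ onto $Q(\Pi^*)$ and $z^{(a)}$ to $\be_a$. It maps every other vertex to a vector of norm at most $\sqrt{1-1/k}\le1-\frac1{2k}$. By Lemma~\ref{lem:dual}(c), $\Pi^*$ is $\frac1{2k}$-scattered.

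In $p(z^{(a)})$, the mass at $(i,+)$ minus the mass at $(i,-)$ is $z^{(a)}_i/d$. A total variation error of $1/(2k)$ changes this difference by at most $1/k<1/d$. The algorithm's output therefore reveals some $z^{(a)}$, and $u(z^{(a)})$ is the satisfying assignment.
\end{proof}

\begin{proof}[Proof of (ii)]
Besides linear programming, we use two standard algorithms. A polytope given by rational vertices can be sampled in polynomial time so that the probability of each convex subset is within any prescribed inverse polynomial of its relative volume \citep{dfk}. For a polytope given by rational inequalities, an inscribed ellipsoid with at least $1-\theta$ times the maximal volume can be found in time polynomial in the input length and $\log(1/\theta)$ \citep{kt}.

Let $\mathcal P=\conv(P^*)$, viewed in its affine hull of dimension $d$, and let $\bar p$ be the average column of $P^*$. The algorithm has three steps.
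\begin{enumerate}
\item Draw $\lceil2k^2m\log(3k)\rceil$ independent points of $\mathcal P$, with sampling accuracy $1/(2k^2m)$. For each point, find a facet through which the ray from $\bar p$ through that point leaves $\mathcal P$. This is a linear program over the polar of $\mathcal P-\bar p$.
\item Compute a $(1-\theta)$-maximal ellipsoid $\mathcal E$ inside the intersection of the half-spaces found. The value of $\theta$ is fixed below.
\item Score each facet $\{f=0\}$ found, where $f$ is affine and nonnegative on $\mathcal P$, by $(f(z)-\min_{\mathcal E}f)/f(z)$, where $z$ is the center of $\mathcal E$. Return the vertices of the simplex bounded by the $k$ facets with highest score.
\end{enumerate}
The guarantees of these steps are affine invariant, so we analyze them in latent coordinates, where $\mathcal P=\conv(\Pi^*)\subseteq\Delta$.

\emph{All true facets are found.}
A uniform point of the facet $F_a=\{x\in\Delta:x_a=0\}$ has $\mathbb E\|x\|^2=2/k$. By Markov's inequality and \eqref{eq:easy}, $\mathcal P$ covers at least a fraction $1/k$ of $F_a$. Since $c\in\mathcal P$, some demonstrator has $\pi_e^*(a)\ge1/k$, so $\bar p_a\ge1/(km)$. The pyramid with apex $\bar p$ and base $\mathcal P\cap F_a$ therefore has volume at least $\vol(\Delta)/(k^2m)$. A sample in its interior returns the facet $\{x_a=0\}$. By a union bound, all $k$ facets of $\Delta$ are found with probability at least $2/3$. Assume this from now on.

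\emph{The true facets score highest.}
The inscribed ball $B=\{x\in\Delta:\|x\|^2\le1/d\}$ of $\Delta$ has center $c$ and radius $r=(kd)^{-1/2}$, and it lies in $\mathcal P$. Hence $\mathcal E\subseteq\Delta$ and $\vol\mathcal E\ge(1-\theta)\vol B$. Write $\mathcal E=\{z+Mu:u\in\one^\perp,\ \|u\|\le1\}$ with $M$ positive definite on $\one^\perp$. The vectors $f_a=\be_a-c$ have norm $dr$, and $\sum_af_af_a^\top$ is the identity on $\one^\perp$. Containment in $\Delta$ means $z_a\ge\|Mf_a\|$, so
\[
1=\sum_az_a\ge\sum_a\frac{f_a^\top Mf_a}{dr}=\frac{\tr M}{dr}.
\]
The eigenvalues $\lambda_j$ of $M/r$ thus have sum at most $d$ and product at least $1-\theta$. So $\sum_j(\lambda_j-1-\log\lambda_j)\le-\log(1-\theta)$, and $\lambda_j=1+O(\sqrt\theta)$ for every $j$. Then $z_a\ge(1-O(\sqrt\theta))/k$ for all $a$, which gives $\|z-c\|_1=O(\sqrt\theta)$.

Write a facet inequality of $\mathcal P$ as $y^\top x\ge0$ with $\one^\top y=1$. Since $B\subseteq\mathcal P$, we have $kr\|y-c\|\le1$, with equality exactly when the facet touches $B$. In particular, $\|y\|\le1$. The score of the facet is
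\[
\frac{\|M(y-c)\|}{y^\top z}=\big(1+O(k\sqrt\theta)\big)\,kr\|y-c\|.
\]
By \eqref{eq:easy}, $\mathcal P$ and $\Delta$ agree in a neighborhood of $B$. So the facets that touch $B$ are exactly the $k$ true ones.

It remains to choose $\theta$. The true facets are facets of $\conv(P^*)$, so $T^*$ has bit length polynomial in that of the input. The same then holds for every facet normal $y$, and for the rational number $(kr\|y-c\|)^2=(k\|y\|^2-1)/d$. For any other facet, this number is therefore at most $1-2^{-\mathrm{poly}}$, with a fixed polynomial in the input length. A choice $\theta=2^{-\mathrm{poly}}$ separates the scores. Step 3 then returns $T^*$ up to column order, and solving $T^*\Pi^*=P^*$ gives $\Pi^*$.
\end{proof}

\end{document}
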